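# A short analysis of the scaling out-of-kilter algorithm for minimum cost flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the $O(m\log\bar c\,S(n,m))$ time bound of Ciupală (2005) for the scaling out-of-kilter algorithm, under the same assumptions on the network. The proof uses no kilter numbers. One triangle inequality shows that, in each phase after the first, no arc is selected twice. Two details of the published algorithm need repair: we keep the reverse of the selected arc in the shortest path computation, and we require a moderate initial flow, such as the usual one on artificial arcs. Small examples show that the published statement fails on both points if it is read literally.

**Keywords:** network flow, minimum cost flow, out-of-kilter algorithm, capacity scaling.

## 1. Introduction

Consider a directed network $G=(N,A)$ with $n\ge2$ nodes and $m$ arcs, with capacities $c$, costs $b$ and supplies $v$. A flow $f$ is *feasible* if $0\le f\le c$ and the net outflow from every node $x$ is $v(x)$. The minimum cost flow problem asks for a feasible flow that minimizes $\sum_{a\in A}b(a)f(a)$.

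We use the following assumptions of Ciupală (2005), which imply the others made there:

1. The data are integers, except that capacities may be infinite.
2. The costs are nonnegative and $\sum_{x\in N}v(x)=0$.
3. Every node can be reached from every other along arcs of infinite capacity. In particular, $m\ge n$.

Let $\bar c$ be the largest of the supplies and finite capacities. We take $\bar c\ge1$, since otherwise the zero flow is optimal. Logarithms are binary, and inside $O(\cdot)$ we read $\log\bar c$ as $1+\log\bar c$. We write $S(n,m)$ for the time of one single-source shortest path computation with nonnegative lengths. As usual, $S(n,m)=\Omega(m)$ and $S(n,O(m))=O(S(n,m))$.

Each $a=(x,y)\in A$ gives two *residual arcs*, which are reverses of each other. The forward arc $(x,y)$ has cost $b(a)$ and residual capacity $r=c(a)-f(a)$. The backward arc $(y,x)$ has cost $-b(a)$ and residual capacity $r=f(a)$. We regard all $2m$ residual arcs as distinct, and we keep those with $r=0$. The ones with $r\ge\Delta$ form the network $G(f,\Delta)$.

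Given node potentials $\pi$, the reduced cost of an arc is $b^\pi(x,y)=b(x,y)-\pi(x)+\pi(y)$. A residual arc is *negative* if its reduced cost is negative. An arc and its reverse have opposite reduced costs, so at most $m$ arcs are negative at any time.

We need only the easy half of the classical optimality criterion.

THEOREM 1.1 (see Ahuja, Magnanti and Orlin, 1993) *A feasible flow $f$ is optimal if, for some $\pi$, every negative arc has $r=0$.*

*Proof.* Let $g$ be feasible. Since $f$ and $g$ have the same net outflows, the cost of $g$ minus that of $f$ is $\sum_{a\in A}b^\pi(a)(g(a)-f(a))$. Every term is nonnegative, because $b^\pi(a)<0$ forces $f(a)=c(a)$ and $b^\pi(a)>0$ forces $f(a)=0$. ■

## 2. The out-of-kilter algorithm

A negative arc with $r>0$ is *out of kilter*, and $r$ is then its *kilter number*. All other arcs are *in kilter* and have kilter number zero. The out-of-kilter method of Minty (1960) and Fulkerson (1961) changes the flow and the potentials until every arc is in kilter. Ahuja, Magnanti and Orlin (1993) present it with one shortest path computation per iteration. Their analysis rests on two lemmas, which show that neither a change of potentials nor an augmentation raises a kilter number.

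Capacity scaling is due to Edmonds and Karp (1972), and Lawler (1976) describes its use in the out-of-kilter method. Sokkalingam, Ahuja and Orlin (2000) give a closely related scaling algorithm, which cancels cycles of large residual capacity found by shortest path computations. Ghiyasvand (2014) gives another polynomial implementation of the out-of-kilter method, based on Minty's lemma.

Ciupală (2005) runs the textbook iteration in $G(f,\Delta)$. Her proof takes correctness from the textbook, bounds the sum of the kilter numbers at the start of a phase, and argues in two cases that each iteration lowers this sum by at least $\Delta$. That last step relies on both textbook lemmas.

The proof below follows a single arc and looks only at the sign of its reduced cost. This yields termination, correctness and the running time together, with no sum to maintain and no appeal to the unscaled algorithm. Inequality (1) is the standard calculation behind the textbook lemmas. We claim no novelty for it, or for the general idea of spending one iteration per arc in each phase.

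## 3. The scaling out-of-kilter algorithm

The algorithm is as follows. An *iteration* is one pass of the inner loop, and the $\Delta$-*phase* is the pass of the outer loop with the given value of $\Delta$.

```
ALGORITHM SCALING OUT-OF-KILTER;
BEGIN
  take an integer feasible flow f;  π := 0;  Δ := 2^⌊log c̄⌋;
  WHILE Δ ≥ 1 DO
  BEGIN
    WHILE G(f, Δ) has a negative arc DO
    BEGIN
      select any such arc (p, q);
      in G(f, Δ), with lengths max{0, b^π}, find the distances d
        from q and any simple shortest path P from q to p;
      π := π − d;
      IF (p, q) is still negative THEN
        send min{r(a) | a ∈ W} units around W := P ∪ {(p, q)};
    END;
    Δ := Δ/2;
  END;
END.
```

The published version deletes the reverse arc $(q,p)$ before computing $d$, and it leaves the initial flow unspecified. Section 4 shows what goes wrong with each.

A suitable initial flow is given by the usual *artificial start* (Ahuja, Magnanti and Orlin, 1993). Fix a node $s$. For each $x\ne s$, add an arc $(x,s)$ if $v(x)>0$ and an arc $(s,x)$ if $v(x)<0$. Give this arc infinite capacity, cost $1+\sum_{a\in A}b(a)$ and flow $|v(x)|$, and leave the original arcs empty.

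This takes $O(m)$ time, at most doubles $m$, and preserves $\bar c$ and the assumptions. By assumption 3, each added arc can be bypassed by a cheaper path of infinite capacity, so the optimal flows do not change.

THEOREM 3.1 *Let assumptions 1–3 hold. Start the algorithm above from any integer feasible flow, and let $F$ be the sum of its values on the arcs of positive cost. Then the algorithm finds a minimum cost flow in at most*

$$2F/\bar c+m\lfloor\log\bar c\rfloor$$

*iterations. Hence it runs in $O(m\log\bar c\,S(n,m))$ time whenever $F=O(m\bar c)$. With the artificial start, it solves every instance within this time, initialization included.*

*Proof.* The distances are finite by assumption 3. Every arc $(x,y)$ of $G(f,\Delta)$ satisfies $d(y)\le d(x)+\max\{0,b^\pi(x,y)\}$, with equality on $P$. Equivalently,

$$b^{\pi-d}(x,y)\ \ge\ \min\{0,\,b^\pi(x,y)\},\qquad\text{with equality on }P.\tag{1}$$

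This has two consequences.

(i) *An arc can turn negative only while $r<\Delta$.* This is the inequality in (1).

(ii) *An arc gains no residual capacity while it is negative.* By the equality in (1) and the IF test, flow is sent only along arcs of reduced cost at most zero. Only their reverses gain residual capacity, and these are not negative.

An arc with $r=\infty$ is not negative at the start, so by (i) it is never selected. Each augmentation therefore sends a finite integer amount, at least $\Delta$, and $f$ stays integer and feasible.

Now suppose that an arc is selected for the $j$-th time in the $\Delta$-phase, so that it is negative and has $r\ge\Delta$. It has been negative throughout the phase: otherwise it had $r<\Delta$ when it last turned negative, by (i), and would still have $r<\Delta$, by (ii). Each of its $j-1$ earlier selections therefore led to an augmentation that lowered its residual capacity by at least $\Delta$, and by (ii) none of this was restored. Thus

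$$\textit{an arc selected } j\ge1 \textit{ times in the phase began it negative, with } r\ge j\Delta.\tag{2}$$

The first phase begins with $\pi=0$. Its negative arcs are then the reverses of the arcs of positive cost, and their residual capacities add up to $F$. By (2), this phase has at most $F/\Delta\le2F/\bar c$ iterations.

Each of the $\lfloor\log\bar c\rfloor$ later phases begins with $r<2\Delta$ on every negative arc, since that is what ended the preceding phase. By (2), only these arcs are selected, each at most once. So the phase has at most $m$ iterations.

At the end every negative arc has $r<1$, hence $r=0$, and $f$ is optimal by Theorem 1.1. Finally, an iteration takes $O(S(n,m))$ time, and the artificial start has

$$F\le\sum_{x\in N}|v(x)|=2\sum_{x:\,v(x)>0}v(x)\le2n\bar c\le2m\bar c.\qquad ■$$

Fredman and Tarjan (1987) show that $S(n,m)=O(m+n\log n)$ is attainable. With the artificial start, the running time is then $O(m(m+n\log n)\log\bar c)$.

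## 4. Conclusions and remarks

The whole analysis rests on statement (2). It gives the published bound for every network admitted by Ciupală (2005), whatever arcs and shortest paths are chosen. The remarks below are not needed for the proof. They explain the two repairs and show that neither excludes a case covered by the original argument.

**Deleting the reverse arc can prevent termination.** Take nodes $1,2,3$ with $v=(1,-1,0)$. Let the arcs $(1,2),(1,3),(3,2)$ have cost 1 and the arcs $(2,3),(3,1)$ have cost 0, all with infinite capacity. Then $\bar c=1$. Start with one unit of flow on $(1,2)$.

The published version must select $(2,1)$. With $(1,2)$ deleted, it finds $d=(0,2,1)$ and sends no flow. Now $(1,2)$ is the only out-of-kilter arc. With $(2,1)$ deleted, it finds $d=(2,0,1)$ and again sends no flow. All potentials now equal $-2$, so the initial reduced costs have returned and these two iterations repeat forever.

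Keeping $(q,p)$ matters only when deleting it does harm. Suppose that $(q,p)$ lies in $G(f,\Delta)$ and that $d$ is computed without it. If $d(p)\le b^\pi(q,p)$, then $d$ and $P$ remain valid when the arc is restored. Otherwise, either $P$ does not exist or the update puts $(q,p)$ out of kilter. Hence every well-defined run of the published version that keeps in-kilter arcs in kilter, as it is stated to do, is also a run of the algorithm in Section 3.

**The initial flow cannot be arbitrary.** We adapt the familiar bad example for augmenting paths (see Edmonds and Karp, 1972). Take five nodes with $v=0$, an arc $(1,4)$ of cost 1, and the arcs

$$(1,2),\ (1,3),\ (2,3),\ (2,4),\ (3,4),\ (4,5),\ (5,1)$$

of cost 0. All capacities are infinite except $c(2,3)=2$, so $\bar c=2$. Start with $2L$ units on the cycle $1,4,5,1$.

The backward arc $(4,1)$ is always the one selected, and all distances are zero, whether or not $(1,4)$ is deleted. The algorithm may alternate between the paths $1,2,3,4$ and $1,3,2,4$, sending two units each time. It then performs $L$ iterations, although $n$, $m$ and $\bar c$ are fixed.

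The original proof uses the bound $r<2\Delta$ on out-of-kilter arcs at the start of every phase. For the first phase, this is a tacit condition on the initial flow. It implies $F\le2m\bar c$, so Theorem 3.1 covers every such start as well, with no artificial arcs.

## References

Ahuja, R.K., Magnanti, T.L. and Orlin, J.B. (1993) *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, Englewood Cliffs.

Ciupală, L. (2005) A scaling out-of-kilter algorithm for minimum cost flow. *Control and Cybernetics* **34** (4).

Edmonds, J. and Karp, R.M. (1972) Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* **19** (2), 248-264.

Fredman, M.L. and Tarjan, R.E. (1987) Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM* **34** (3), 596-615.

Fulkerson, D.R. (1961) An out-of-kilter method for minimal-cost flow problems. *Journal of the Society for Industrial and Applied Mathematics* **9** (1), 18-27.

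Ghiyasvand, M. (2014) A new polynomial-time implementation of the out-of-kilter algorithm using Minty's lemma. *Control and Cybernetics* **43** (1).

Lawler, E.L. (1976) *Combinatorial Optimization: Networks and Matroids.* Holt, Rinehart and Winston, New York.

Minty, G.J. (1960) Monotone networks. *Proceedings of the Royal Society of London A* **257**, 194-212.

Sokkalingam, P.T., Ahuja, R.K. and Orlin, J.B. (2000) New polynomial-time cycle-canceling algorithms for minimum-cost flows. *Networks* **36** (1), 53-63.
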